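# On the number of parameters in semi-infinite systems of convex polynomial inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K=\{x\in\mathbb R^m\mid p(x,y)\ge0,\ \forall y\in S\}$, where $p$ is a polynomial, $S$ is semialgebraic and $-p(\cdot,y)$ is convex for $y\in S$. We ask how far the number of parameters, $\dim S$, can be lowered by writing $\mathbf K$ as the projection of another such set. We show that the positive semidefinite cone of order $k+1$ needs exactly $k$ parameters. In particular, systems indexed by an interval cannot express all linear matrix inequalities of order three. In the other direction, when each feasible point has finitely many active indices, we bound the number of parameters by one plus the degeneracy of those indices, under regularity assumptions. It follows that a generic system of sufficiently high degree over a regular compact manifold needs at most $\sqrt[3]{6m}$ parameters, whatever the dimension of the manifold. This bound is optimal up to an additive constant, and we find the optimal bound exactly for all $m$ outside a set of density zero. Over cubes, there are open sets of systems that need $\sqrt{2m}-O(1)$ parameters.

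## 1. Introduction

The objects of this paper are the convex sets
$$\mathbf K:=\{x\in\mathbb R^m\mid p(x,y)\ge 0,\ \ \forall y\in S\subseteq\mathbb R^n\},\tag{1.1}$$
where $p\in\mathbb R[x,y]$, the *index set* $S$ is semialgebraic, and $-p(\cdot,y)$ is convex for each $y\in S$. We call $\dim S$ the *number of parameters*. The system is *linear* if $p$ is affine in $x$.

Guo and Sun (2018) constructed semidefinite approximations of $\mathbf K$. Further certificates and hierarchies for such systems appear in Hu et al. (2024) and Guo et al. (2026). The number of parameters is decisive for this approach. If $S$ is an interval and $-p(\cdot,y)$ is s.o.s-convex, the approximations of Guo and Sun are exact under their standing assumptions. With two parameters, an exact semidefinite representation need not exist (Scheiderer, 2018).

However, $\dim S$ belongs to the description of a set, and auxiliary variables can change it. The tangent half-spaces of a Euclidean ball in $\mathbb R^m$ depend on $m-1$ parameters. Yet the ball is a projection of a set defined by three-dimensional second-order cone constraints (Ben-Tal and Nemirovski, 2001), and these need one parameter. We therefore ask: *how many parameters does $\mathbf K$ really need?*

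**Definition 1.1.** The *index dimension* $\operatorname{ind}(C)$ of a convex set $C$ is the least $k\ge0$ such that $C$ is an affine image of a set of the form (1.1), in any number of variables and of any degree, with $\dim S\le k$. Allowing only linear systems defines $\operatorname{ind}_{\rm lin}(C)\ge\operatorname{ind}(C)$.

Our lower bounds are proved for $\operatorname{ind}$ and our upper bounds for $\operatorname{ind}_{\rm lin}$, so all of them apply to both.

We have not found this invariant in the literature. The closest lower bounds concern lifts over products of small cones. Fawzi (2019) proved that the positive semidefinite cone $\mathbb S^3_+$ has no second-order cone representation. Averkov (2019) proved that $\mathbb S^{k+1}_+$ has no representation by linear matrix inequalities of order $k$, and Saunderson (2020) extended this to cones with short chains of faces. These results do not exclude even one-parameter representations, because cones of nonnegative univariate polynomials have arbitrarily long chains of faces.

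The closest upper bounds assume nondegeneracy. Helton and Nie (2009) obtained semidefinite representations of compact convex semialgebraic sets with smooth, positively curved boundary. Scheiderer (2021, 2025) obtained second-order cone representations of such sets and of planar ones, which gives index dimension at most one. In semi-infinite programming, the local reduction method replaces nondegenerate active indices by finitely many implicit nonlinear constraints (Hettich and Kortanek, 1993). Degenerate active indices cannot be avoided by perturbing the data; see Bryzgalova (1977) and Jongen and Zwier (1985) for the generic local theory. The description that local reduction gives is neither global nor polynomial.

Our contributions are the following.

(i) We prove that $\operatorname{ind}(\mathbb S_+^{k+1})=k$, and the same for the cone of positive semidefinite Hankel matrices (Theorem 3.2). This strengthens the theorems of Fawzi and Averkov quoted above. It also shows that the worst case in $\mathbb R^m$ grows linearly with $m$.

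(ii) We prove a reduction theorem that allows degenerate active indices. If they are finite in number and have degeneracy at most $c$, then $c+1$ parameters suffice (Theorem 4.2).

(iii) We answer the question for generic systems of high degree over regular compact manifolds without boundary. If $m\le\binom{k+3}3-(k+1)$, then $k$ parameters suffice. If $m>\binom{k+3}3+(k+1)$, they fail to suffice for an open set of systems over a sphere (Corollary 5.3). Corners of the index set change the order of growth (Theorem 5.2).

Section 2 collects the background. Section 3 treats lower bounds, Section 4 the reduction theorem, and Section 5 generic systems.

## 2. Notation and Preliminaries

We write $\mathbb R[y]_d$ for the polynomials of degree at most $d$, $\|\cdot\|$ for the Euclidean or spectral norm, and $P_V$ for the orthogonal projection onto a subspace $V$. A *Nash* map is a real analytic semialgebraic map. Besides the elementary properties of semialgebraic dimension, we use the following facts.

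**Theorem 2.1** (Bochnak et al., 1998, Chapters 2 and 9).

(i) *A surjective semialgebraic map has a semialgebraic section. A semialgebraic map on an open set is Nash on a dense open subset.*

(ii) *Let $X$ be compact and semialgebraic, and let $Z\subseteq X\times\mathbb R^n$ be semialgebraic with finite fibers over $X$. There is a finite semialgebraic triangulation of $X$ such that, over each open simplex, $Z$ is a finite union of graphs of continuous semialgebraic maps.*

(iii) *A continuous semialgebraic function on a closed subset of a compact semialgebraic set extends to such a function on the whole set.*

(iv) (Łojasiewicz) *If $f,w$ are continuous semialgebraic functions on a compact set and $w$ vanishes wherever $f$ does, then $|w|^N\le C|f|$ for some integer $N\ge1$ and some $C>0$.*

**Lemma 2.2.** *The sets with $\operatorname{ind}\le k$ form a class closed under affine images, affine preimages, finite intersections and finite Minkowski sums. The same holds for $\operatorname{ind}_{\rm lin}$.*

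*Proof.* Finitely many systems $(p_i,S_i)$ can be merged into one. Place the $S_i$ in a common space, use the index set $\bigcup_iS_i\times\{i\}$, and interpolate the $p_i$ in the last coordinate. Linear equations are systems with finite index sets. Each listed operation amounts to merging systems, adding linear equations and projecting. $\square$

**Definition 2.3.** A nonempty compact set
$$S=\{y\in\mathbb R^n\mid h_1(y)=\dots=h_{n-\nu}(y)=0,\ g_1(y)\ge0,\dots,g_l(y)\ge0\}$$
defined by polynomials is *regular* if, at each of its points, the gradients of all $h_i$ and of the vanishing $g_j$ are linearly independent. Its *depth* is the largest number of $g_j$ that vanish at a point of $S$.

A regular set has dimension $\nu$. Spheres have depth $0$, balls have depth $1$, and $[0,1]^n$ has depth $n$. Let $S_J$ be the set of points of $S$ at which exactly the $g_j$ with $j\in J$ vanish. If nonempty, it is a Nash manifold of dimension $\nu-|J|$.

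Suppose that a polynomial $f$ is nonnegative on $S$ and vanishes at $y\in S_J$. Then $y$ is a critical point of $f|_{S_J}$, and there is a unique expression
$$\nabla f(y)=\sum_{j\in J}\mu_j\nabla g_j(y)+\sum_i\mu_i'\nabla h_i(y),\qquad\mu_j\ge0 .$$

**Definition 2.4.** The *corank* of the zero $y$ is the dimension of the kernel of the Hessian of $f|_{S_J}$ at $y$. Its *degeneracy* is the corank plus the number of $j\in J$ with $\mu_j=0$. For $x\in\mathbf K$, the zeros of $p(x,\cdot)$ in $S$ are the *active indices* of $x$.

Degeneracy zero means strict complementarity together with the second-order sufficient condition.

## 3. Lower bounds on the index dimension

### 3.1. Lagrangians of a lifted system

We first choose Lagrangians, as used by Guo and Sun (2018), analytically along a family of valid inequalities. The resulting identity plays the role of the factorization theorem of Gouveia et al. (2013). The idea of choosing certificates semialgebraically and examining them at a general point comes from Scheiderer (2018).

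**Lemma 3.1.** *Let $C$ be nonempty with $\operatorname{ind}(C)\le k$, and let $U\subseteq\mathbb R^\nu$ be open and semialgebraic. Let $\ell_u$, $u\in U$, be affine functions nonnegative on $C$ whose coefficients are Nash in $u$.*

*Then there are a convex semialgebraic set $\widetilde C\subseteq\mathbb R^M$, an affine map $\pi$ with $\pi(\widetilde C)=C$, integers $N,D\ge1$ and a dense open set $U'\subseteq U$ with the following property. Near each $\bar u\in U'$ there is an identity*
$$\ell_u(\pi(z))=L_u(z)+\sum_j\lambda_j(u)\,q_{j,u}(z),\qquad z\in\mathbb R^M,\tag{3.1}$$
*with at most $N$ terms in the sum, such that:*

(a) *$\lambda_j(u)>0$ and $L_u,q_{j,u}\in\mathbb R[z]_D$ depend analytically on $u$;*

(b) *$L_u\ge0$ on $\mathbb R^M$ and $q_{j,u}\ge0$ on $\widetilde C$;*

(c) *$u\mapsto q_{j,u}$ is constant on a submanifold $\Phi_j\ni\bar u$ of dimension at least $\nu-k$.*

*Proof.* Write $C=\pi(\widetilde C)$, where $\widetilde C$ is defined by concave polynomials $p_y\in\mathbb R[z]_D$ with $y$ in a semialgebraic set of dimension at most $k$. After restricting to the affine hull and translating, we may assume that $\widetilde C$ contains a ball centered at $0$.

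On this ball $0\le p_y\le2p_y(0)$, since $p_y(z)+p_y(-z)\le2p_y(0)$. Hence $p_y=0$ if $p_y(0)=0$, and the other polynomials $p_y/p_y(0)$ form a bounded set. Let $T$ be its closure together with the constant $1$. Then $T$ is compact and semialgebraic, with $\dim T\le k$. The function $\psi:=\min_{q\in T}q$ is concave, $\psi(0)=1$, and $\widetilde C=\{\psi\ge0\}$.

The constraint $\psi\ge0$ satisfies Slater's condition. So for each $u$ there is $\lambda\ge0$ with $\ell_u\circ\pi-\lambda\psi\ge0$ on $\mathbb R^M$ (Rockafellar, 1970, Theorem 28.2). The function $\ell_u(\pi(z))-\lambda q(z)$ is convex in $z$ and affine in $q$, and $\operatorname{conv}T$ is compact. The minimax theorem (Sion, 1958) gives
$$\max_{q\in\operatorname{conv}T}\ \inf_z\ \big(\ell_u(\pi(z))-\lambda q(z)\big)=\inf_z\big(\ell_u(\pi(z))-\lambda\psi(z)\big)\ge0 .$$
Carathéodory's theorem now yields (3.1) and (b), with $\lambda_j(u)\ge0$, $q_{j,u}\in T$ and $N=1+\dim\mathbb R[z]_D$.

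By Theorem 2.1(i), these data can be chosen semialgebraically in $u$. On a dense open set $U'$ they are Nash, the signs of the $\lambda_j$ are locally constant, and the maps $u\mapsto q_{j,u}$ have locally constant rank. Discard the terms with $\lambda_j=0$. The ranks are at most $\dim T\le k$, so the constant rank theorem gives (c). $\square$

### 3.2. Semidefinite cones

Consider the Hankel cone
$$\mathbf H_k:=\{(x_0,\dots,x_{2k})\in\mathbb R^{2k+1}\mid (x_{i+j})_{0\le i,j\le k}\succeq0\}.$$

**Theorem 3.2.** *For every $k\ge1$, both $\operatorname{ind}$ and $\operatorname{ind}_{\rm lin}$ take the value $k$ on $\mathbb S_+^{k+1}$ and on $\mathbf H_k$.*

*Proof.* The inequalities $y^TXy\ge0$, $\|y\|=1$, define $\mathbb S^{k+1}_+$ with $k$ parameters, and $\mathbf H_k$ is a linear section of this cone. By Lemma 2.2, it suffices to rule out $\operatorname{ind}(\mathbf H_k)\le k-1$.

Suppose this inequality holds. Put $e(\tau)=(1,\tau,\dots,\tau^{2k})\in\mathbf H_k$. For $u\in\mathbb R^k$, let $\ell_u$ be the linear function determined by
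$$\ell_u(e(\tau))=\prod_{i=1}^k(\tau-u_i)^2 .$$
If $a$ is the coefficient vector of $\prod_i(\tau-u_i)$, then $\ell_u(x)=\sum a_ia_jx_{i+j}$. Thus $\ell_u\ge0$ on $\mathbf H_k$, and Lemma 3.1 applies with $k-1$ in place of $k$.

Choose $z'\in\widetilde C$ with $\pi(z')=0$. By Theorem 2.1(i), there is a Nash curve $z(\tau)\in\widetilde C$, defined on an open interval $I$, with $\pi(z(\tau))=e(\tau)$. Set $z_\theta(\tau)=(1-\theta)z(\tau)+\theta z'$ and fix $\bar u\in U'\cap I^k$.

Fix $j$ and $\theta\in[0,1]$. Since $\dim\Phi_j\ge1$, some coordinate $u_i$ takes on $\Phi_j$ all values in a nonempty open interval $I_j\subseteq I$. For $\tau\in I_j$, choose $u\in\Phi_j$ with $u_i=\tau$. At $z_\theta(\tau)$, the left side of (3.1) vanishes and every term on the right is nonnegative. Therefore
$$q_{j,\bar u}(z_\theta(\tau))=q_{j,u}(z_\theta(\tau))=0 .$$
By analyticity, $q_{j,\bar u}(z_\theta(\tau))=0$ for all $\tau\in I$. As this holds for every $j$, we obtain
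$$L_{\bar u}(z_\theta(\tau))=(1-\theta)\prod_i(\tau-\bar u_i)^2,\qquad\tau\in I,\ \theta\in[0,1].$$
Both sides are polynomials in $\theta$, so the identity also holds at $\theta=2$. This contradicts $L_{\bar u}\ge0$. $\square$

**Remark 3.3.** (i) No system indexed by a curve projects onto $\mathbb S^3_+$. Thus the exact representation of Guo and Sun for intervals has no converse, even if s.o.s-convexity is dropped.

(ii) A set represented by linear matrix inequalities of order at most $k$ has index dimension at most $k-1$. So Theorem 3.2 implies the results of Fawzi and Averkov quoted in the introduction.

(iii) The dual of $\mathbf H_k$ is the cone of nonnegative univariate polynomials of degree at most $2k$, which is defined with one parameter. Duality can therefore raise the index dimension by any amount.

(iv) The supporting half-spaces of a closed convex semialgebraic set in $\mathbb R^m$ form a semialgebraic family of dimension at most $m-1$. Hence the largest index dimension of such a set lies between $\lfloor(m-1)/2\rfloor$ and $m-1$.

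### 3.3. An inequality between Hessians

The next obstruction is local, and we shall see that it survives perturbation of the data.

**Lemma 3.4.** *In the setting of Lemma 3.1, let $1\le k<\nu$, and let $\mathcal O$ be a nonempty open set of $k$-dimensional subspaces of $\mathbb R^\nu$. There is $\Gamma>0$ such that every $\bar u\in U'$ admits a subspace $V\in\mathcal O$ with the following property. If $x^0,x^1\in C$ satisfy $\ell_{\bar u}(x^0)=\ell_{\bar u}(x^1)=0$, and $H_i$ is the Hessian of $u\mapsto\ell_u(x^i)$ at $\bar u$, then*
$$\operatorname{tr}H_0\le2\operatorname{tr}H_1+\Gamma\operatorname{tr}\big(P_V(H_0+H_1)\big).\tag{3.2}$$

*Proof.* For $k$-dimensional subspaces $E_1,\dots,E_N$, consider
$$\sup_{V\in\mathcal O}\ \min\{\|P_Ve\|\mid e\in E_1\cup\dots\cup E_N,\ \|e\|=1\}.$$
This number is positive, because $V^\perp\cap E_j=\{0\}$ for all $j$ when $V$ is generic. It is lower semicontinuous in $(E_1,\dots,E_N)$. By compactness of the Grassmannian, it always exceeds some fixed $\gamma>0$.

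Given $\bar u$, choose $E_j$ containing the normal space of $\Phi_j$ at $\bar u$. Then choose $V\in\mathcal O$ with $\|P_Ve\|\ge\gamma\|e\|$ on every $E_j$.

Lift $x^i$ to $z^i\in\widetilde C$, and put $z_\theta=(1-\theta)z^0+\theta z^1$ and $H_\theta=(1-\theta)H_0+\theta H_1$. For $\theta\in[0,1]$, every term of (3.1) vanishes at $(\bar u,z_\theta)$. The polynomial $\theta\mapsto L_{\bar u}(z_\theta)$ is therefore zero. Consequently $\bar u$ minimizes $u\mapsto L_u(z_\theta)$ for every real $\theta$. The trace $\rho(\theta)$ of its Hessian at $\bar u$ is thus a nonnegative polynomial of degree at most $D$.

For $\theta\in[0,1]$, the function $u\mapsto\lambda_j(u)q_{j,u}(z_\theta)$ is nonnegative and vanishes on $\Phi_j$. Its Hessian $G_j$ at $\bar u$ is positive semidefinite with range in $E_j$. Hence $\operatorname{tr}G_j\le\gamma^{-2}\operatorname{tr}(P_VG_j)$. Also $\sum_jG_j\preceq H_\theta$. So the polynomial $\delta(\theta):=\operatorname{tr}H_\theta-\rho(\theta)$ satisfies
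$$0\le\delta(\theta)=\sum_j\operatorname{tr}G_j\le\gamma^{-2}\operatorname{tr}\big(P_V(H_0+H_1)\big),\qquad\theta\in[0,1].$$
Since $\deg\delta\le D$, we have $|\delta(2)|\le C_D\max_{[0,1]}|\delta|$ with $C_D$ depending only on $D$. Finally,
$$2\operatorname{tr}H_1-\operatorname{tr}H_0=\rho(2)+\delta(2)\ge\delta(2).$$
This proves (3.2) with $\Gamma=C_D\gamma^{-2}$. $\square$

## 4. Reducing the number of parameters

### 4.1. The reduction theorem

**Theorem 4.1.** *Let $S$ be regular and let $\mathcal F\subseteq\mathbb R[y]_d$ be compact and semialgebraic. Suppose that every $f\in\mathcal F$ is nonnegative on $S$ and has finitely many zeros in $S$, each of degeneracy at most $c$. Then there is a convex cone $\mathcal C$ such that*
$$\mathcal F\subseteq\mathcal C\subseteq\{f\in\mathbb R[y]_d\mid f\ge0\text{ on }S\}\quad\text{and}\quad\operatorname{ind}_{\rm lin}(\mathcal C)\le c+1 .$$

Before proving this, we derive its consequence for $\mathbf K$.

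**Theorem 4.2.** *Let $S$ be regular and $\mathbf K$ compact. Suppose that every $x\in\mathbf K$ has finitely many active indices, each of degeneracy at most $c$. Assume either that the system is linear, or that $\nabla_x^2p(x,y)\prec0$ whenever $y$ is an active index of $x\in\mathbf K$. Then $\operatorname{ind}_{\rm lin}(\mathbf K)\le c+1$.*

*Proof.* In the linear case, apply Theorem 4.1 to $\mathcal F=\{p(x,\cdot)\mid x\in\mathbf K\}$. Then $\mathbf K=\{x\mid p(x,\cdot)\in\mathcal C\}$, and Lemma 2.2 applies.

In the other case, choose a box $B_0\supseteq\mathbf K$ and a closed ball $B$ containing $B_0$ in its interior. On the regular index set $B\times S$, consider
$$\hat p(x;u,y):=p(u,y)+\nabla_xp(u,y)^T(x-u)\ \ge\ p(x,y).$$
Let $x\in\mathbf K$. If $\hat p(x;u,y)=0$, then $y$ is active and $p(\cdot,y)$ is affine on the segment $[x,u]$. Negative definiteness forces $u=x$. Moreover,
$$\hat p(x;u,y)=p(x,y)-\tfrac12(u-x)^T\nabla^2_xp(x,y)(u-x)+O(\|u-x\|^3).$$
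So the zero $(x,y)$ of $\hat p(x;\cdot)$ has the same degeneracy as the zero $y$ of $p(x,\cdot)$. Apply Theorem 4.1 to $\{\hat p(x;\cdot)\mid x\in\mathbf K\}$. Since $\hat p(x;x,y)=p(x,y)$, we get $\mathbf K=\{x\in B_0\mid\hat p(x;\cdot)\in\mathcal C\}$. As $\hat p$ is affine in $x$, Lemma 2.2 finishes the proof. $\square$

The proof of Theorem 4.1 is modeled on the splitting lemma (Gromoll and Meyer, 1969), which separates the degenerate variables of a function from the others. That lemma uses analytic coordinates depending on the function, and these do not give a finite-dimensional lift. We carry out the splitting modulo univariate polynomials that vanish on all nearby zeros, which keeps the degrees bounded. The handling of positive units and of the quadratic form (4.4) below follows Scheiderer (2021, Proposition 3.5; 2025, Lemma 3.12).

### 4.2. Local certificates

Call a family of polynomials *reducible on $U\subseteq S$* if every member has an expression
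$$\sum_j\omega_j\cdot(a_j\circ\pi_j)\quad\text{on }U,\qquad\deg a_j\le D,\quad a_j\ge0\text{ on }[-1,1]^{c+1}.\tag{4.1}$$
Here the sum is finite, the $\omega_j$ are polynomials nonnegative on $U$, and the $\pi_j:\mathbb R^n\to\mathbb R^{c+1}$ are polynomial maps sending $U$ into $[-1,1]^{c+1}$. Only the polynomials $a_j$ may depend on the member of the family.

Fix $f_0\in\mathcal F$ and a point of $S$, which we move to the origin. Let $\mathscr A$ be the ring of germs at $f_0$ of continuous real functions on $\mathcal F$. It is a local ring, and its maximal ideal consists of the germs vanishing at $f_0$. An element $F\in\mathscr A[y]$ is a family of polynomials $F(f,y)$ of bounded degree. One such element is $f(y)$ itself.

Let $\mathscr R\subseteq\mathscr A[y]$ consist of the families that, for $f$ near $f_0$, are reducible on some neighborhood of $0$ in $S$. Call $F\in\mathscr A[y]$ a *positive unit* if $F(f_0,0)>0$. The following rules hold.

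(R1) $\mathscr R$ is closed under addition. It contains every fixed polynomial that is nonnegative on $S$ near $0$.

(R2) Let $\pi$ be a polynomial map with at most $c+1$ components, and let $a$ be a polynomial with coefficients in $\mathscr A$. Suppose that, for $f$ near $f_0$, $a$ is nonnegative on a fixed box containing the image under $\pi$ of a neighborhood of $0$ in $S$. Then $a\circ\pi\in\mathscr R$.

(R3) $\mathscr R$ is closed under multiplication by positive units.

The first two follow from the definition. For the third, write a positive unit $\sum F_\alpha y^\alpha$ as
$$\Big(F_0-\sum_{\alpha\ne0}|F_\alpha|\rho^{|\alpha|}\Big)+\sum_{\alpha\ne0}|F_\alpha|\big(\rho^{|\alpha|}\pm y^\alpha\big),$$
with the signs of the $F_\alpha$. For small fixed $\rho>0$ and $f$ near $f_0$, this is a nonnegative combination of finitely many fixed polynomials, each nonnegative on $[-\rho,\rho]^n$.

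We write $F=o(f)$ if, for each $\varepsilon>0$, the inequality $|F(f,y)|\le\varepsilon f(y)$ holds near $(f_0,0)$ in $\mathcal F\times S$.

**Lemma 4.3.** *Suppose $f_0(0)=0$. For each $\zeta\in\mathbb R[y]$ with $\zeta(0)=0$, there is a monic square $W_\zeta\in\mathscr A[T]$ such that $W_\zeta(f_0,T)=T^r$ for some $r\ge4$, and $W_\zeta(f,\zeta(y))=o(f)$.*

*Proof.* The compact set $Z=\{(f,y)\in\mathcal F\times S\mid f(y)=0\}$ has finite fibers over $\mathcal F$. Apply Theorem 2.1(ii), and let $\xi$ be one of the resulting maps, defined on an open simplex $\sigma$.

Each point of $\bar\sigma$ has arbitrarily small neighborhoods that meet $\sigma$ in a connected set. The cluster set of $\xi$ at that point is therefore a decreasing intersection of nonempty compact connected sets, and so is nonempty and connected. It lies in a finite fiber of $Z$, so it is a single point. Thus $\xi$ extends continuously to $\bar\sigma$, and $Z$ is a finite union of compact semialgebraic graphs.

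Keep the graphs that contain $(f_0,0)$. By Theorem 2.1(iii), extend them to continuous semialgebraic maps $\xi_i:\mathcal F\to\mathbb R^n$. Put
$$w(f,T)=\prod_i\big(T-\zeta(\xi_i(f))\big).$$
Then $w(f_0,T)$ is a positive power of $T$, and $w(f,\zeta(y))$ vanishes on $Z$ near $(f_0,0)$. Theorem 2.1(iv) gives $|w(f,\zeta(y))|^N\le Cf(y)$ near this point. Take $W_\zeta=w^{2N+2}$. $\square$

**Lemma 4.4.** *The family $f(y)$ belongs to $\mathscr R$.*

*Proof.* If $f_0(0)>0$, the family is a positive unit, and (R1) and (R3) apply. Assume $f_0(0)=0$, with $0\in S_J$. We often omit the argument $f$.

*Step 1: coordinates.* Complete the $h_i$ and the $g_j$, $j\in J$, to a coordinate system at $0$ by adding linear forms. Choose these forms as $(s',t)$, with $t=(t_1,\dots,t_q)$, so that the quadratic part of $f_0|_{S_J}$ is $2\|t\|^2$.

Let $v$ consist of the $g_j$ with $\mu_j>0$. Let $s$ consist of $s'$ and the $g_j$, $j\in J$, with $\mu_j=0$. Then $s$ has at most $c$ components. In the polynomial coordinates $\zeta=(s,t,v,h)$, the set $S$ is given near $0$ by
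$$h=0,\qquad v\ge0,\qquad s\in O,$$
where $O$ is a product of lines and closed half-lines.

*Step 2: passing to a polynomial in $\zeta$.* Put $W_i=W_{y_i}(f,y_i)$ and $\mathfrak a=(W_1^2,\dots,W_n^2)$. As the $W_i$ are monic, $\mathscr A[y]/\mathfrak a$ is a finite $\mathscr A$-module.

At $f=f_0$ it specializes to an algebra $\mathbb R[y]/(y_1^{2r_1},\dots,y_n^{2r_n})$. The components of $\zeta$ generate this algebra, since they span its nilpotent maximal ideal modulo the square of that ideal. By Nakayama's lemma, $\mathscr A[\zeta]\to\mathscr A[y]/\mathfrak a$ is surjective. Applying this to $f-\sum_iW_i$ gives
$$f(y)=G(\zeta(y))+\sum_{i=1}^n(1+e_iW_i)W_i,\qquad G\in\mathscr A[\zeta],\ e_i\in\mathscr A[y].\tag{4.2}$$

Each $1+e_iW_i$ is a positive unit. So the last sum lies in $\mathscr R$, and it is $o(f)$. It remains to prove that $G\circ\zeta\in\mathscr R$. By (4.2),
$$G(\zeta(y))\ge\tfrac12f(y)\quad\text{near }(f_0,0)\text{ in }\mathcal F\times S,\tag{4.3}$$
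and $G(f_0,\zeta(y))=f_0(y)+O(\|y\|^4)$.

On $S$ we may set $h=0$ and write $G=G_0(s,t)+\sum_jv_jm_j$, with $m_j\in\mathscr A[s,t,v]$. Since $m_j(f_0,0)=\mu_j>0$, each $v_jm_j$ lies in $\mathscr R$. Only $G_0$ remains. If $q=0$, it lies in $\mathscr R$ by (4.3) and (R2). Assume $q\ge1$.

*Step 3: a polynomial substitute for the minimizer in $t$.* Let $\mathfrak b\subseteq\mathscr A[s]$ be generated by the monic polynomials $W_{s_i}(f,s_i)$. We claim that there is $\phi\in\mathscr A[s]^q$, with $\phi(f_0,0)=0$, such that all components of
$$\beta(s):=\nabla_tG_0(s,\phi(s))$$
belong to $\mathfrak b$.

Let $\Lambda$ be the finite-dimensional space of real polynomials whose degree in each $s_i$ is less than $\deg W_{s_i}$. For $\phi\in\Lambda^q$, let $\Psi(f,\phi)\in\Lambda^q$ be the remainder of $\nabla_tG_0(f,s,\phi(s))$ on division by the $W_{s_i}(f,s_i)$. The remainder and the quotients are polynomial in $\phi$, with coefficients continuous in $f$.

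At $(f,s,t)=(f_0,0,0)$, we have $\nabla_tG_0=0$ and $\nabla_t^2G_0=4I$. Hence $\nabla_tG_0(f_0,s,t)=0$ has a power series solution $t=t(s)$ with $t(0)=0$. Since each $W_{s_i}(f_0,s_i)$ is a power of $s_i$, the truncation $\phi_0\in\Lambda^q$ of this series satisfies $\Psi(f_0,\phi_0)=0$.

The derivative of $\Psi$ in $\phi$ at this point is multiplication by $\nabla_t^2G_0(f_0,s,\phi_0(s))$ over the local algebra $\mathbb R[s]/(W_{s_i}(f_0,s_i))_i$. It is invertible because its constant term is $4I$. The implicit function theorem, with $f$ as a continuous parameter, proves the claim.

*Step 4: splitting.* Put $\gamma(s)=G_0(s,\phi(s))$. For $f$ near $f_0$ and small $s\in O$, let $y\in S$ be the point with coordinates $(s,\phi(s),0,0)$. By (4.3), $\gamma(s)\ge f(y)/2$. By Step 3 and Lemma 4.3,
$$\|\beta(s)\|\le C\sum_iW_{s_i}(f,s_i)\le\tfrac12f(y)$$
after shrinking the neighborhoods. We may also assume $\|\beta\|\le1$. Then $\gamma-\|\beta\|^2/4\ge0$ on a fixed box $O\cap\{\max_i|s_i|\le\rho\}$.

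Set $w=t-\phi(s)$. Taylor's formula in $t$ gives $G_0=\gamma+\beta^Tw+w^THw$, where $H$ is a symmetric matrix over $\mathscr A[s,t]$ with $H(f_0,0,0)=2I$. Thus
$$G_0=\Big(\gamma-\frac{\|\beta\|^2}4\Big)+\sum_i\Big(w_i+\frac{\beta_i}2\Big)^2+w^T(H-I)w,$$
and
$$w^T(H-I)w=\sum_i\Big(H_{ii}-2+\frac1q\Big)w_i^2+\sum_{i<j}\sum_\pm\Big(\frac1{2q}\pm\frac{H_{ij}}2\Big)(w_i\pm w_j)^2 .\tag{4.4}$$

The polynomial $\gamma-\|\beta\|^2/4$ depends only on $s$. Each of the squares is a polynomial in $(s,t_i)$ or in $(s,t_i\pm t_j)$, hence in at most $c+1$ fixed functions of $y$. All coefficients in (4.4) are positive units. Rules (R1)–(R3) give $G_0\in\mathscr R$. $\square$

*Proof of Theorem 4.1.* We may assume that $\mathcal F$ is nonempty. Fix $f_0\in\mathcal F$. By Lemma 4.4 and compactness of $S$, there are a finite cover $S=\bigcup U_i$ and a neighborhood $\mathcal N$ of $f_0$ in $\mathcal F$ that is reducible on each $U_i$.

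With the data $\omega_j,\pi_j,D$ for $U_i$ fixed, let $\mathcal C_i$ be the cone of all polynomials in $\mathbb R[y]_d$ that have an expression (4.1) on $U_i$. Equality on $U_i$ is a linear condition on a finite-dimensional space. Nonnegativity of $a_j$ is a linear system indexed by $[-1,1]^{c+1}$. Hence $\operatorname{ind}_{\rm lin}(\mathcal C_i)\le c+1$.

The cone $\bigcap_i\mathcal C_i$ contains $\mathcal N$, and its elements are nonnegative on $S$. Cover $\mathcal F$ by finitely many such neighborhoods, and let $\mathcal C$ be the sum of the corresponding cones. Lemma 2.2 completes the proof. $\square$

**Remark 4.5.** If $c\le1$, every $a_j$ used above is a square or a univariate polynomial nonnegative on an interval. We may then restrict each $a_j$ to the sums of squares or to the nonnegative univariate polynomials, and both cones are semidefinitely representable. So in this case Theorem 4.2 also gives an exact semidefinite representation of $\mathbf K$.

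## 5. The index dimension of generic systems

Fix a regular set $S$, an integer $m\ge1$, and degrees $d_x,d_y\ge1$, where $d_x$ is $1$ or even. Let $\mathcal P$ be the set of polynomials $p$, of degree at most $d_x$ in $x\in\mathbb R^m$ and at most $d_y$ in $y$, for which $-p(\cdot,y)$ is convex for all $y\in S$.

If $d_x=1$, then $\mathcal P$ is the whole coefficient space. Otherwise it is a convex semialgebraic cone with $-\|x\|^2-\|x\|^{d_x}$ in its interior. A property holds for *generic* $p\in\mathcal P$ if it holds outside a proper algebraic subset of the coefficient space.

### 5.1. Upper bound

**Theorem 5.1.** *Let $S$ be regular of depth $b$, and let $d_y\ge2m+1$. If $k\ge1$ and*
$$m\le\binom{k+3}3-(k+1),$$
*then $\operatorname{ind}_{\rm lin}(\mathbf K)\le k+b$ for generic $p\in\mathcal P$.*

*Proof.* Let $\mathcal E\subseteq\mathbb R[y]_{d_y}$ be the semialgebraic set of polynomials that are nonnegative on $S$ and have either infinitely many zeros in $S$ or a zero of corank at least $k$. We show by the usual count of jet conditions that $\operatorname{codim}\mathcal E\ge m+1$. Fix a stratum $S_J$, of dimension $e$.

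Suppose that $f\ge0$ has $m+1$ distinct zeros $y^0,\dots,y^m$ in $S_J$. The value and the differential of $f|_{S_J}$ vanish at each of them. These $(m+1)(e+1)$ linear conditions are independent, as one sees by multiplying $\prod_{j\ne i}\|y-y^j\|^2$ by affine functions. The points vary in a set of dimension $(m+1)e$. So these polynomials form a set of codimension at least $m+1$.

Next suppose that the Hessian at a zero $y\in S_J$ has a $k$-dimensional subspace $V$ in its kernel. Choose affine functions $(s,t)$ that are coordinates on $S_J$ centered at $y$, with $V$ spanned by the $s$-directions. The Taylor series of $f|_{S_J}$ has no constant or linear terms, and no terms $s_is_j$ or $s_it_j$. By nonnegativity, it also has no cubic terms in $s$ alone. Since $d_y\ge3$, these are
$$1+e+\binom{k+1}2+k(e-k)+\binom{k+2}3$$
independent linear conditions. The pair $(y,V)$ varies in dimension $e+k(e-k)$. The codimension is therefore at least
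$$1+\binom{k+1}2+\binom{k+2}3=\binom{k+3}3-k\ge m+1 .$$

If $d_x=1$, write $p=p_0+\sum x_ip_i$ and put $f_{p,\xi}=\sum_{i=0}^m\xi_ip_i$ for unit vectors $\xi\in\mathbb R^{m+1}$. Otherwise put $f_{p,\xi}=p(\xi,\cdot)$ for $\xi\in\mathbb R^m$. In both cases $\xi$ ranges over an $m$-dimensional set, and $p\mapsto f_{p,\xi}$ is a linear surjection from the coefficient space onto $\mathbb R[y]_{d_y}$. Hence
$$\dim\{(p,\xi)\mid f_{p,\xi}\in\mathcal E\}\le\dim\mathcal P-1 .$$
So for generic $p$, every $f_{p,\xi}$ that is nonnegative on $S$ has finitely many zeros there, each of degeneracy at most $k-1+b$.

If $d_x=1$, these nonnegative polynomials form a compact semialgebraic family. Theorem 4.1 gives a cone $\mathcal C$ with $\mathbf K=\{x\mid p(x,\cdot)\in\mathcal C\}$, and the bound follows.

If $d_x$ is even, a generic $p$ is interior to $\mathcal P$, so $p+\varepsilon\|x\|^2\in\mathcal P$ for some $\varepsilon>0$. Then $\nabla_x^2p\preceq-2\varepsilon I$ on $\mathbb R^m\times S$ and $\mathbf K$ is compact. Theorem 4.2 applies. $\square$

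### 5.2. Lower bounds on open sets of systems

**Theorem 5.2.** *Let $d_x=1$ and $d_y\ge4$.*

(i) *Let $S$ be regular of dimension $\nu$, and let $1\le k<\nu$. If*
$$m>\binom{k+3}3+(k+1)(\nu-k),$$
*then $\operatorname{ind}(\mathbf K)\ge k+1$ for all $p$ in a nonempty open subset of $\mathcal P$.*

(ii) *If $S=[0,1]^n$ with $n\ge2$, and $m\ge\binom{n+2}2$, then $\operatorname{ind}(\mathbf K)=n$ for all $p$ in a nonempty open subset of $\mathcal P$.*

*Proof.* Setting surplus variables to zero does not increase the index dimension. So in each part we may take the least admissible $m$.

(i) After translating and permuting coordinates, we may assume that $0\in S_\emptyset$ and that, near $0$, $S$ is a Nash graph $y=\chi(u)$ over the first $\nu$ coordinates. Write these as $u=(s,t)\in\mathbb R^k\times\mathbb R^{\nu-k}$.

Let $\mathcal B$ be the set of monomials $s^\alpha t^\beta$ with $|\alpha|+2|\beta|\le3$. It has $\binom{k+3}3+(k+1)(\nu-k)=m-1$ elements. Define
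$$p^0(x,y)=\|y\|^4+x_0\|t\|^2+\sum_{w\in\mathcal B}x_w\,w .$$

Let $(p,\bar u,A)$ be near $(p^0,0,0)$, where $A\in\mathbb R^{(\nu-k)\times k}$, and let $x_0\in\{1,3\}$. Choose the remaining variables so that
$$F(s,t):=p\big(x,\chi(\bar u+(s,t+As))\big)$$
has no monomial from $\mathcal B$ in its Taylor series at $0$. This is a square linear system for $(x_w)$, and at $(p^0,0,0)$ it reads $x_w=0$. It therefore has a unique solution, which tends to $0$ as $(p,\bar u,A)\to(p^0,0,0)$. All limits below refer to this passage.

We check that $x\in\mathbf K$. On a small fixed closed ball $\Omega$ centered at $0$, the function $E=F-\|\chi\|^4-x_0\|t\|^2$ tends to zero in the $C^4$ norm. Its Taylor series contains no monomial from $\mathcal B$. Every other monomial is $O(\|s\|^4+\|t\|^2)$ on $\Omega$. Taylor's formula thus gives
$$|E|\le o(1)\,(\|s\|^4+\|t\|^2).$$
Since $\|\chi\|\ge\|s\|$, we eventually have $F\ge0$ on $\Omega$. So $p(x,\cdot)\ge0$ on a fixed neighborhood of $0$ in $S$. On the rest of $S$, it converges uniformly to $\|y\|^4+x_0\|t\|^2$, which is bounded away from zero there. Hence $x\in\mathbf K$.

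Put $\ell_u(x)=p(x,\chi(u))$. By construction, $\ell_{\bar u}(x)=0$. The Hessian of $u\mapsto\ell_u(x)$ at $\bar u$ vanishes on $V_A=\{(s,As)\mid s\in\mathbb R^k\}$, and its trace is $2(\nu-k)x_0+o(1)$.

Fix a product of small open balls around $(p^0,0,0)$ on which $x\in\mathbf K$ and the error in the trace is less than $1/2$. Suppose that $\operatorname{ind}(\mathbf K)\le k$ for some $p$ in the first ball. Apply Lemma 3.4, with $U$ the second ball and $\mathcal O$ the set of $V_A$ for $A$ in the third. For a resulting pair $(\bar u,V_A)$, let $x^0$ and $x^1$ be the points constructed with $x_0=3$ and $x_0=1$. Then (3.2) gives
$$6(\nu-k)-\tfrac12\le4(\nu-k)+1,$$
which is false.

(ii) Let
$$p^0(x,y)=(y_1+\dots+y_n)^3+\sum_{|\alpha|\le2}x_\alpha y^\alpha .$$
For $(p,\bar u)$ near $(p^0,0)$ and any symmetric matrix $Q$ with $\|Q\|\le4$, there is a unique $x$ such that
$$p(x,\bar u+w)=w^TQw+R_{p,\bar u,Q}(w),$$
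where $R_{p,\bar u,Q}$ has only terms of degree at least three. Its coefficients are continuous in $(p,\bar u,Q)$, and $R_{p^0,0,Q}(w)=(\sum w_i)^3$. Hence, for all $p$ in a neighborhood of $p^0$ and all such $Q$,
$$R_{p,0,Q}(y)\ge\tfrac12\|y\|^3\quad\text{on }S .\tag{5.1}$$

Fix such a $p$. Taking $\bar u=0$ and $Q=0$ shows that $\mathbf K\ne\emptyset$. Suppose that $\operatorname{ind}(\mathbf K)\le n-1$. Apply Lemma 3.4 with $U=(0,1)^n$, $\ell_u=p(\cdot,u)$ and $\mathcal O$ the set of all hyperplanes through $0$. With the resulting $\Gamma$, choose $\varepsilon>0$ such that
$$\big(n+2\Gamma(n-1)\big)\varepsilon<1 .$$

Consider $Q=\theta aa^T+\varepsilon I$, where $\theta\in\{1,3\}$ and $\|a\|=1$. There is $\delta>0$ such that $|R_{p,\bar u,Q}(w)|\le\varepsilon\|w\|^2$ for $\|w\|\le2\delta$, uniformly in $Q$ and small $\bar u$. Thus $p(x,y)\ge0$ for $\|y\|\le\delta$ when $\bar u$ is small. For $y\in S$ with $\|y\|\ge\delta$, (5.1) and continuity give $R_{p,\bar u,Q}(y-\bar u)>0$ when $\bar u$ is small. So $x\in\mathbf K$ for all sufficiently small $\bar u$, uniformly in $a$ and $\theta$.

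Choose such a $\bar u\in U'$, and write the hyperplane given by the lemma as $V=a^\perp$. The relevant Hessians are $2Q$. Taking $\theta=3$ and $\theta=1$ in (3.2) gives
$$3+n\varepsilon\le2(1+n\varepsilon)+2\Gamma(n-1)\varepsilon,$$
contrary to the choice of $\varepsilon$. The bound $\operatorname{ind}(\mathbf K)\le n$ is trivial. $\square$

Let $\kappa(m)$ be the least $k$ with the following property: for every regular $S$ of depth zero, every admissible $d_x$ and every $d_y\ge2m+1$, a generic system in $m$ variables has index dimension at most $k$.

**Corollary 5.3.** *For every $k\ge1$,*
$$\kappa(m)\le k\ \text{ if }\ m\le\binom{k+3}3-(k+1),\qquad\kappa(m)>k\ \text{ if }\ m>\binom{k+3}3+(k+1).$$
*These inequalities determine $\kappa(m)$ for all $m$ outside a set of density zero. For every $m\ge11$,*
$$\lfloor\sqrt[3]{6m}\rfloor-2\le\kappa(m)\le\lfloor\sqrt[3]{6m}\rfloor .$$

*Proof.* The first inequality is Theorem 5.1. The second is Theorem 5.2(i) for the sphere of dimension $k+1$, since a nonempty open set is not contained in a proper algebraic set.

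For each $k$, only $2(k+1)$ values of $m$ satisfy neither condition. Hence only $O(M^{2/3})$ values $m\le M$ are left undetermined.

For the last assertion, note that
$$6\left[\binom{k+3}3-(k+1)\right]\ge(k+1)^3,\qquad6\left[\binom{k+3}3+(k+1)\right]<(k+3)^3 .$$
With $r=\lfloor\sqrt[3]{6m}\rfloor\ge4$, use the first estimate for $k=r$ and the second for $k=r-3$. $\square$

**Example 5.4.** Let $m=1000$ and $d_y\ge2001$. A generic system over a sphere of any dimension can be rewritten with $17$ parameters. Over the $17$-dimensional sphere, an open set of systems needs all $17$. Over a ball of any dimension, $18$ parameters suffice generically. Over $[0,1]^{43}$, an open set of systems needs all $43$. The Hankel cone $\mathbf H_{499}\subseteq\mathbb R^{999}$ needs $499$.

### 5.3. Further discussion

Theorem 5.2(ii) shows that the depth cannot be omitted from Theorem 5.1. Some assumption on the degree is also necessary. Take the unit sphere in $\mathbb R^{k+1}$, with $d_x=1$, $d_y=2$ and $m=\binom{k+3}2$. For generic $p$, the map $x\mapsto p(x,\cdot)$ is an affine bijection onto $\mathbb R[y]_2$. Then $\mathbb S^{k+1}_+$ is isomorphic to an affine section of $\mathbf K$, and Theorem 3.2 gives $\operatorname{ind}(\mathbf K)=k\sim\sqrt{2m}$.

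Three questions are not settled here. We do not know whether $O(\sqrt m)$ parameters suffice for generic systems over cubes. We have not closed the factor of two in Remark 3.3(iv). Finally, the lifts of Section 4 are obtained by compactness, and we give no bound on their degree or on their number of auxiliary variables.
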